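# Owner-Chain Refinement Stops at the Ambient Dimension: Sharp Worst-Case Limits for the SWAP Transport Solver

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SWAP solver of Jiang, Liu, Qiu and Yu improves a matching between two $N$-point clouds in $\mathbb R^d$ by exchanges that random projections propose. It is known to reach pairwise stability. The solver also has a higher-order step, which solves the assignment problem exactly on an *owner chain* of at most $m$ points. We determine what this step can guarantee for $m,d\ge2$. For generic clouds and any cost, it almost surely removes all decreasing cycles of length at most $\min\{m,d\}$, because any $d-1$ disjoint source–target pairs occur together in one sliced matching. For the quadratic cost, we construct open sets of instances on which a decreasing cycle of length $d+1$ escapes chains of every length in every direction. For generic clouds in the unit ball with $N\ge132\min\{m,d\}$, the worst mean excess quadratic cost at termination is $\Theta(1/\min\{m,d\})$. Finally, on suitable instances, the solver with complete chains and its default initialization misses the optimum by a factor $\Omega(N/d)$ with probability arbitrarily close to one.

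## 1. Introduction

Optimal transport between equally weighted point clouds is a linear assignment problem. When the clouds are too large for a dense solver, one can keep a permutation and improve it locally. The quality of the result depends on which rearrangements the method is able to propose.

Let $X=(x_i)_{i=1}^N$ and $Y=(y_j)_{j=1}^N$ be clouds in $\mathbb R^d$, and write
$$
C(\sigma)=\sum_{i=1}^N c(x_i,y_{\sigma(i)}),\qquad C^*=\min_{\sigma\in S_N}C(\sigma).
$$
A cycle of indices is *decreasing* if rotating their targets lowers $C$. Following Jiang, Liu, Qiu and Yu [1], let $\Omega_m$ be the set of permutations with no decreasing cycle of length at most $m$. Then $\Omega_2\supseteq\Omega_3\supseteq\cdots$, and $\Omega_m$ is the set of optimal permutations for $m\ge N$.

Under a nonparallel condition, SWAP reaches $\Omega_2$ almost surely [1, Theorems 3 and 4]. To address longer cycles, [1, Section 3.2] follows the current owners of the targets that a projection suggests, and optimizes exactly over the resulting block of at most $m$ points. This refinement is tested there with $m=256$ and $d=16$, but no stronger guarantee is proved for it. One might expect it to reach $\Omega_m$, and hence the optimum when $m=N$. We show that the ambient dimension caps the guarantee.

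Our contributions are the following.

- **Simultaneous proposals.** For generic clouds, any $d-1$ disjoint source–target pairs are proposed together with positive probability (Theorem 1). Consequently, owner-chain refinement reaches $\Omega_{\min\{m,d\}}$ for any cost (Theorem 2).
- **A matching counterexample.** For the quadratic cost and every $d\ge2$, the refinement can terminate outside $\Omega_{d+1}$, whatever the block size and the directions. This happens on an open set of instances, so general position does not prevent it (Theorem 3).
- **The size of the loss.** For generic clouds in the unit ball with $N\ge132\min\{m,d\}$, the worst mean quadratic gap at termination has order $1/\min\{m,d\}$ (Theorem 5). With $m\ge N$, bad permutations can also be reached from the default initialization (Theorem 4).

Section 2 discusses earlier work, and Section 3 defines the refinement. Section 4 presents the convergence theory and its limits. Section 5 gives the constructions, and Section 6 concludes. Appendix A contains the remaining proofs.

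## 2. Related Work

**Swap Methods and Cycle Stability.** Pairwise descent for transport goes back at least to Puccetti [2]. The closest work to ours is [1], whose proposal theorem is the one-pair case of Theorem 1. Planar rotations separate consecutive orders of cyclic monotonicity [3]. Such examples limit the length of improving cycles, whereas we must control which indices can share a chain of arbitrary length. Our upper bound on the gap is the usual short-augmentation argument for matchings; see [4].

**Sliced Transport Plans.** Cover [5] counted the orderings that projections induce on a point set. Mahey et al. [6] and Tanguy, Chapel and Delon [7] study the best sliced matching and show that it is optimal when $d$ is large relative to $N$. Kaetsu, Isobe and Imaizumi [8, Appendix C.1] realize a prescribed permutation of spherical data by a linear slice in ambient dimension at least $N+2$. These realization results concern whole permutations. Theorem 1 prescribes $d-1$ pairs among arbitrarily many points. Lim et al. [9] also solve exact assignments on blocks obtained from projections, using rank partitions instead of owner chains.

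**Topological and Geometric Tools.** We smooth a discrete problem, apply the Borsuk–Ulam theorem and pass to a limit, as in standard proofs of the discrete ham-sandwich theorem [10]. The rounding step uses Landau's inequalities for tournament scores [11]. The curve in Section 5.3 is a finite-dimensional analogue of the crinkled arc in Hilbert space [12].

Table 1 compares the guarantees.

*Table 1. Worst-case guarantees for generic clouds. Gaps refer to the quadratic cost in the unit ball, with $N\ge132\min\{m,d\}$.*

| Search | Stability reached | Worst value of $(C-C^*)/N$ |
|---|---|---|
| Pairwise SWAP [1] | $\Omega_2$ | not bounded in [1] |
| Owner chains, $m\le d$ | exactly $\Omega_m$ | $\Theta(1/m)$ |
| Owner chains, $m>d$ | $\Omega_d$, but not always $\Omega_{d+1}$ | $\Theta(1/d)$ |

## 3. Owner-Chain Refinement

Throughout, $m,d\ge2$, and the points within each cloud are distinct.

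### 3.1 Projection-induced blocks

A direction $\theta\in\mathbb S^{d-1}$ is *regular* if no two sources and no two targets have the same projection on $\theta$. The *sliced matching* $\tau_\theta$ then pairs sources and targets of equal rank. Note that $\tau_{-\theta}=\tau_\theta$.

Given the current permutation $\sigma$, put $\pi=\sigma^{-1}\tau_\theta$. Thus $\pi(i)$ is the owner of the target suggested for $x_i$. The owner-chain block starting at $i$ is
$$
B_m(\sigma,\theta,i)=\{i,\pi(i),\dots,\pi^{m-1}(i)\}.
$$
It lies in one cycle of $\pi$, and is the whole cycle when $m\ge N$. The solver of [1] has two kinds of steps.

- A *pairwise sweep* draws a uniform direction and computes $\pi$. It tests the pairs $\{i,\pi(i)\}$ in turn, exchanging their current targets whenever this lowers the cost.
- A *refinement step* draws a uniform direction and forms a block. It reassigns the targets of the block optimally, provided this strictly lowers the cost.

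Starting indices are not prescribed in [1], and we draw them uniformly. We write *$m$-SWAP* for the process that performs refinement steps indefinitely, with a fixed number $r\ge0$ of sweeps before each. All random choices are independent. The default initialization is $\tau_\theta$ for a uniform $\theta$, and any permutation is allowed as a warm start.

### 3.2 Terminal permutations

**Definition 1.** A permutation $\sigma$ is *$m$-terminal* if no block $B_m(\sigma,\theta,i)$ with regular $\theta$ admits a cheaper reassignment. We denote the set of these permutations by $\Lambda_m$.

**Proposition 1.** *We have $\Omega_m\subseteq\Lambda_m$. From any initial permutation, $m$-SWAP almost surely reaches an element of $\Lambda_m$ after finitely many steps and stays there.*

*Proof.* A reassignment of at most $m$ indices splits into cycles of length at most $m$, which gives the inclusion.

The matching $\tau_\theta$ is constant near each regular direction. Hence, at any $\sigma\notin\Lambda_m$, a refinement step lowers the cost with positive probability. Since $S_N$ is finite, $\Lambda_m$ is reached almost surely. Every pair tested by a sweep lies in a block, so neither kind of step changes an element of $\Lambda_m$. ∎

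Thus $\Lambda_m$ is exactly the set of possible final outputs over all warm starts.

To state our general position assumption, consider graphs whose edges join two sources or two targets. The *vector* of an edge is the difference of its endpoints, with either sign.

**Definition 2.** The pair $(X,Y)$ is *generic* if every such forest with at most $d$ edges has linearly independent edge vectors.

The edge vectors of a forest can be prescribed freely by moving its vertices. Generic instances therefore form an open set of full measure.

## 4. Simultaneous Proposals, Convergence, and Optimality

### 4.1 Proposing several pairs at once

**Theorem 1 (Simultaneous proposals).** *Let $1\le k\le d-1$. Mark distinct sources $x_{i_1},\dots,x_{i_k}$ and distinct targets $y_{j_1},\dots,y_{j_k}$. Let $H$ be the graph joining each marked point to every other point of its own cloud. Assume that every forest in $H$ with at most $k+1$ edges has linearly independent edge vectors. Then there is a nonempty open set of regular directions $\theta$ with*
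$$
\tau_\theta(i_\ell)=j_\ell,\qquad \ell=1,\dots,k.
$$

The Borsuk–Ulam theorem equalizes smoothed ranks, and the main task is to round these to actual ranks in a nearby direction. The proof is in Appendix A.1.

**Remark 1.** The hypothesis holds for every generic instance. For $k=1$ it is the nonparallel condition (NP1)–(NP3) of [1].

The number $d-1$ is already sharp for Gaussian data.

**Proposition 2.** *Fix $d$, and let $x_1,x_2,\dots$ and $y_1,y_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^d$. Almost surely, for all large $N$, no sliced matching of the first $N$ sources and targets contains all the pairs $(x_1,y_1),\dots,(x_d,y_d)$.*

*Proof.* Almost surely, both empirical measures converge to the Gaussian measure uniformly over half-spaces [13]. The rank of $x_\ell$ divided by $N$ therefore converges to $\Phi(\langle\theta,x_\ell\rangle)$ uniformly in $\theta$, where $\Phi$ is the normal distribution function. The same holds for $y_\ell$.

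If suitable directions existed for infinitely many $N$, a limit of them would be orthogonal to $x_\ell-y_\ell$ for all $\ell\le d$. These $d$ vectors almost surely form a basis. ∎

### 4.2 Almost-sure convergence to higher-order stability

**Theorem 2.** *For a generic instance and any finite cost,*
$$
\Omega_m\subseteq\Lambda_m\subseteq\Omega_{\min\{m,d\}}.
$$
*In particular, $m$-SWAP almost surely reaches $\Omega_{\min\{m,d\}}$, and $\Lambda_m=\Omega_m$ when $m\le d$.*

*Proof.* Suppose that $\sigma$ has a decreasing cycle on $i_1,\dots,i_q$, where $2\le q\le\min\{m,d\}$. Apply Theorem 1 with $k=q-1$ and $j_\ell=\sigma(i_{\ell+1})$. The resulting direction gives $\pi(i_\ell)=i_{\ell+1}$ for $\ell<q$. The block starting at $i_1$ contains the decreasing cycle, so $\sigma\notin\Lambda_m$. The remaining claims follow from Proposition 1. ∎

**Remark 2.** The proof uses the coordinates only to form blocks. If one slices generic feature vectors in $\mathbb R^D$ and keeps the original cost, the guarantee becomes $\Omega_{\min\{m,D\}}$.

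### 4.3 Limits of larger blocks

From now on, $c(x,y)=\|x-y\|^2$.

**Theorem 3 (A hidden cycle of length $d+1$).** *Let $d\ge3$ and $N\ge d+1$, or let $d=2$ and $N=4$. There is a nonempty open set of instances, each of which has a permutation*
$$
\sigma\in\Big(\bigcap_{m\ge2}\Lambda_m\Big)\setminus\Omega_{d+1}.
$$

Since $\Lambda_m$ is defined using all regular directions and all starting indices, adaptive choices cannot improve this $\sigma$ either. Terminal permutations can also be far from optimal.

**Theorem 4 (Costly terminal permutations).** *Put $n=\min\{m,d\}$, and let $K\ge66$ and $N\ge(n+2)K$ be integers.*

*(a) There is a nonempty open set of instances in the unit ball of $\mathbb R^d$, each of which has a permutation $\sigma\in\Lambda_m$ with*
$$
C(\sigma)\ge\frac K{40}\,C^*,\qquad \frac{C(\sigma)-C^*}{N}\ge\frac1{30(n+2)K}. \tag{1}
$$
*The same instances and permutations work for all $m\ge d$.*

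*(b) Suppose that $m\ge N$, and fix $r\ge0$ and $\delta>0$. The open set can be chosen so that, on each of its instances, with probability at least $1-\delta$ every iterate of $m$-SWAP from the default initialization satisfies (1).*

Theorems 3 and 4 are proved in Section 5. For $m\ge d$ and $N\ge66(d+2)$, the choice $K=\lfloor N/(d+2)\rfloor$ gives a cost ratio $\Omega(N/d)$. The choice $K=66$ gives the sharp additive gap.

**Theorem 5 (Sharp worst-case gap).** *Let $n=\min\{m,d\}$ and $N\ge132n$. Taking the supremum over generic instances in the unit ball of $\mathbb R^d$ and over $\sigma\in\Lambda_m$, we have*
$$
\frac1{4000\,n}\le\sup\frac{C(\sigma)-C^*}{N}\le\frac8n.
$$

*Proof.* The lower bound follows from Theorem 4(a) with $K=66$, since $n+2\le2n$ and generic instances are dense.

For the upper bound, Theorem 2 gives $\sigma\in\Omega_n$. Decompose the passage from $\sigma$ to an optimum into disjoint cycles. Those of length at most $n$ save nothing.

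Cut a cycle of length $L>n$ into $\lceil L/n\rceil\le2L/n$ consecutive pieces of at most $n$ indices. Close each piece by redirecting its last target to its first source. No closed piece saves anything, and each redirection changes the cost by at most $4$. The original cycle therefore saves at most $8L/n$. Summing over cycles proves the bound. ∎

Uniformly random blocks of size $m\le N$ eventually reach $\Omega_m$, so the same argument bounds their final gap by $8/m$. For $m\gg d$, owner chains thus have a worse limiting guarantee than blocks chosen without any geometry.

## 5. Constructions

The constructions use one displaced pair $(a,b)$, while every other source coincides with its target. A point on the line through $a$ and $b$, outside the segment $[a,b]$, projects between $a$ and $b$ only when that line collapses to a point. We make such points indispensable for any improvement, and ensure that the collapsing directions expose too few other points.

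### 5.1 Shielded templates

A *template* consists of points $a\ne b$ and a finite set $P$ disjoint from $[a,b]$. The line through $a$ and $b$ is its *axis*. Let $P_0$ be the set of points of $P$ on the axis, and let $P_1=P\setminus P_0$.

A *detour* is a sequence $b,p_1,\dots,p_s,a$, where $s\ge1$ and the $p_\ell\in P$ are distinct. Its *energy* is the sum of its squared step lengths. A set $Q\subseteq P$ is *safe* if every detour with all $p_\ell\in Q$ has energy greater than $\|a-b\|^2$.

**Definition 3.** A template is *shielded* if:

- **(S1)** the set $P_1$ is safe;
- **(S2)** the points of $P$ in any one hyperplane containing the axis form a safe set.

Give each index $i\le N$ a *type* in $P\cup\{*\}$, using every type at least once. In the *exact instance*, $(x_i,y_i)=(a,b)$ for type $*$, and $(x_i,y_i)=(p,p)$ for type $p$. An *$\eta$-instance* has distinct points in each cloud, each at distance less than $\eta$ from its exact position. These instances form a nonempty open set. Below, "small $\eta$" means below a threshold depending on the template and the types.

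An index set is *harmless* if it has no index of type $*$, or if its other types form a safe set. Subsets of harmless sets are harmless.

**Lemma 1.** *For small $\eta$, the following holds in every $\eta$-instance. Let $B$ be harmless, and let $B'$ have the same number of indices of each type as $B$. Then every optimal bijection from the sources in $B$ to the targets in $B'$ preserves types.*

*Proof.* First consider the exact instance. For each matched pair, draw an arc from the type of its target to the type of its source. The resulting multigraph is balanced, so it decomposes into loops and simple directed cycles.

Replace each cycle by loops at its vertices. A cycle avoiding $*$ has positive cost, and its loops cost zero. A cycle through $*$ is a detour through a safe set, and its loops cost only $\|a-b\|^2$. Thus a bijection that changes a type costs strictly more than a type-preserving one. These finitely many strict inequalities persist for small $\eta$. ∎

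**Lemma 2.** *Let the template be shielded and $\eta$ small. In every $\eta$-instance, if $\sigma$ preserves types and $\theta$ is regular, then every cycle of $\pi=\sigma^{-1}\tau_\theta$ is harmless.*

*Proof.* Put $u_i=\langle\theta,x_i\rangle$ and $v_i=\langle\theta,y_{\sigma(i)}\rangle$, and let $J_i$ be the closed interval between them. If $t$ lies in no $J_i$, then
$$
\{i:u_i<t\}=\{i:v_i<t\}.
$$
Since $\pi$ matches equal ranks of $u$ and $v$, it preserves this set. Hence all intervals belonging to one cycle of $\pi$ lie in a single connected component of $\bigcup_iJ_i$.

Let $J(\theta)$ be the closed interval between $\langle\theta,a\rangle$ and $\langle\theta,b\rangle$. An interval of type $*$ lies within $\eta$ of $J(\theta)$. An interval of type $p$ lies within $\eta$ of $\langle\theta,p\rangle$, and so has length at most $2\eta$. Therefore, if types $*$ and $p$ occur in the same cycle, then
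$$
\operatorname{dist}\big(\langle\theta,p\rangle,J(\theta)\big)\le2N\eta. \tag{2}
$$

Suppose that the lemma fails along a sequence $\eta\to0$. Pass to a subsequence on which the offending cycle has a fixed unsafe set $Q$ of types besides $*$, and on which $\theta\to\theta_*$. By (2), $\langle\theta_*,p\rangle\in J(\theta_*)$ for all $p\in Q$.

By (S1), $Q$ contains an axis point $a+\lambda(b-a)$ with $\lambda\notin[0,1]$. Its projection can lie in $J(\theta_*)$ only if $\langle\theta_*,b-a\rangle=0$. Then $J(\theta_*)$ is a single point, so $Q$ lies in the hyperplane $a+\theta_*^\perp$. This hyperplane contains the axis, contradicting (S2). ∎

**Proposition 3.** *Fix a shielded template and the types of the indices.*

*(a) For small $\eta$ and every $m$, each step of $m$-SWAP on an $\eta$-instance takes type-preserving permutations to type-preserving permutations. A cheapest type-preserving permutation belongs to $\Lambda_m$ for every $m$.*

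*(b) Fix $m\ge N$, $r\ge0$ and $\delta>0$. For all sufficiently small $\eta$, the default run on any $\eta$-instance ends at a type-preserving permutation with probability at least $1-\delta$.*

*Proof.* By Lemma 2, all blocks and candidate pairs formed from a type-preserving permutation are harmless. By Lemma 1, every accepted update on them again preserves types. This proves (a). Part (b) is proved in Appendix A.2. ∎

### 5.2 The shortest hidden cycle

*Proof of Theorem 3.* The planar case is treated in Appendix A.3, so let $d\ge3$. Choose a basis $z_1,\dots,z_d$ of $\mathbb R^d$ with
$$
\|z_1\|^2=\tfrac12,\quad \|z_s\|^2=L\ \ (s\ge2),\quad \langle z_s,z_{s+1}\rangle=1\ \ (s<d),\quad \langle z_1,z_d\rangle=\tfrac54-d,
$$
and all other inner products zero. Here $L\ge2d$ is large enough that this Gram matrix is positive definite. Put
$$
w_s=\sum_{t\le s}z_t,\qquad E_s=\sum_{t\le s}\|z_t\|^2,\qquad 0\le s\le d.
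$$
Define a template by
$$
a=w_d,\qquad b=\varepsilon a,\qquad P=\{w_0,\dots,w_{d-1}\},\qquad 0<\varepsilon<1.
$$
Its only axis point is $w_0=0$. The *full detour* $b,w_0,\dots,w_d$ has energy $F=\varepsilon^2\|a\|^2+E_d$.

We compare other detours with this one. Define
$$
g(s,t)=\|w_t-w_s\|^2-(E_t-E_s),\qquad h(s)=\|w_s-b\|^2-\varepsilon^2\|a\|^2-E_s.
$$
By telescoping, a detour with first point $w_s$ has energy $F+h(s)$ plus the values of $g$ on its later steps.

For $s<t$, we have $g(s,t)=2(t-s-1)$, except that $g(0,d)=\frac12$. For $s>t$, clearly $g(s,t)>0$. Thus $g$ vanishes on the steps $s\to s+1$ and is positive on all other steps. Also,
$$
\|a-b\|^2-F=\tfrac12-2\varepsilon\|a\|^2. \tag{3}
$$

Take first $\varepsilon=\varepsilon_0:=1/(4\|a\|^2)$. We have $h(0)=0$ and
$$
h(s)=2(s-1)-2\varepsilon\langle a,w_s\rangle,\qquad 1\le s\le d-1.
$$
Since $\langle a,w_1\rangle=\frac{11}4-d<0$, we get $h(1)>0$. For $2\le s\le d-1$, the choice $L\ge2d$ gives $\|w_s\|\le\|a\|$, so $h(s)\ge\frac32$.

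At $\varepsilon_0$, therefore, the full detour has energy $\|a-b\|^2$ and every other detour has larger energy. Decrease $\varepsilon$ slightly. By (3), the full detour now has energy below $\|a-b\|^2$, while all others remain above it. Hence every proper subset of $P$ is safe.

This gives (S1). It also gives (S2): the vectors $w_1,\dots,w_{d-1},a$ form a basis, so no hyperplane containing the axis contains all of $P$.

There are $d+1$ types. Assign them to the $N$ indices, and take $\eta$ small. By Proposition 3(a), a cheapest type-preserving permutation lies in every $\Lambda_m$. Choosing one index of each type and following the full detour gives a decreasing cycle of length $d+1$. ∎

### 5.3 A large optimality gap

For Theorem 4 we need a curve that is cheap to follow with many points and expensive to follow with few. We work in $\mathbb R^n$, where $n\ge2$. Put $e=(1,\dots,1)/\sqrt n$ and
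$$
\gamma(t)=e-\frac2{\sqrt n}\lambda(t),\qquad \lambda_j(t)=\min\{1,\max\{0,t-j+1\}\},\qquad 0\le t\le n.
$$
This curve runs from $e$ to $-e$ along edges of a cube. It meets the line $\mathbb Re$ only at its endpoints, and $\frac12\le\|\gamma(t)\|^2\le1$. Define the template
$$
a=-\frac e5,\qquad b=\frac e5,
$$
$$
P_0=\Big\{\pm\Big(\frac15+\frac{4j}{5K}\Big)e:1\le j\le K\Big\},\qquad P_1=\{\gamma(j/K):0<j<nK\}.
$$
It has $M=(n+2)K$ types, and $\|a-b\|^2=4/25$.

**Lemma 3.** *The set $P_1$ is safe, and so is $P_0\cup Q$ for every $Q\subseteq P_1$ with $|Q|\le n$. Some detour has energy $132/(25K)$.*

*Proof.* A detour within $P_1$ has a first step of length at least $2^{-1/2}-\frac15>\frac25$. Hence $P_1$ is safe.

For the second claim, we first show that, for all $\alpha\ge0$,
$$
\|\gamma(t)-\alpha e\|^2\ge\tfrac18\|\gamma(t)-e\|^2,\qquad
\|\gamma(t)+\alpha e\|^2\ge\tfrac18\|\gamma(t)+e\|^2. \tag{4}
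$$
If $t\le n/2$, then $\lambda(t)$ has at most $\lceil n/2\rceil\le2n/3$ nonzero entries, which sum to $t$. By Cauchy–Schwarz, the squared distance from $\gamma(t)$ to the axis satisfies
$$
\frac4n\Big(\|\lambda(t)\|^2-\frac{t^2}n\Big)\ge\frac4{3n}\|\lambda(t)\|^2=\frac13\|\gamma(t)-e\|^2.
$$
If $t\ge n/2$, then $\langle\gamma(t),e\rangle\le0$. Thus $\|\gamma(t)-\alpha e\|^2\ge\frac12$, while $\|\gamma(t)-e\|^2\le4$. This proves the first inequality in (4). Negating and reversing the coordinates sends $\gamma(t)$ to $\gamma(n-t)$, which gives the second.

Now take a detour through $P_0\cup Q$. Consider its first visit to the negative half-axis and its last earlier visit to the positive half-axis, counting $a$ and $b$. If these visits are consecutive, that step has length at least $\|a-b\|$. The detour has another step of positive length, so its energy exceeds $\|a-b\|^2$.

Otherwise, the visits are separated by points $\gamma(t_1),\dots,\gamma(t_s)$ with $1\le s\le n$. By (4), this part of the detour has at least one eighth of the energy of
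$$
e,\ \gamma(t_1),\ \dots,\ \gamma(t_s),\ -e.
$$
Let $k_j$ count the $t_\ell$ in $(j-1,j)$. Along this sequence, coordinate $j$ takes at most $k_j+2$ values. Erasing loops in that coordinate leaves at most $k_j+1$ of its steps, with total displacement $2/\sqrt n$. Since $\sum_jk_j\le n$, the sequence has energy at least
$$
\frac4n\sum_{j=1}^n\frac1{k_j+1}\ge\frac4n\cdot\frac{n^2}{2n}=2.
$$
The detour therefore has energy at least $1/4>4/25$.

Finally, move outward from $b$ to $e$, follow $\gamma$ to $-e$, and move inward to $a$, visiting all of $P$. The energy is
$$
2K\Big(\frac4{5K}\Big)^2+nK\cdot\frac4{nK^2}=\frac{132}{25K}.\qquad∎
$$

*Proof of Theorem 4.* Give each type $\mu=\lfloor N/M\rfloor\ge N/(2M)$ indices, and give all remaining indices to one type in $P$.

In the exact instance, every type-preserving permutation costs $4\mu/25$. Following $\mu$ copies of the last detour in Lemma 3 shows that $C^*\le132\mu/(25K)$. As $K\ge66$, every type-preserving $\sigma$ satisfies
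$$
C(\sigma)\ge\frac K{33}\,C^*,\qquad \frac{C(\sigma)-C^*}N\ge\frac1{25M}.
$$
Since $C(\sigma)>0$, both inequalities in (1) hold strictly, and they survive small perturbations.

Suppose that $m<d$, so $n=m$, and regard $\mathbb R^n$ as a subspace of $\mathbb R^d$. By Lemma 3, every set of at most $m$ indices is harmless. By Lemma 1, a cheapest type-preserving permutation of an $\eta$-instance lies in $\Lambda_m$ when $\eta$ is small.

Suppose instead that $m\ge d$, so $n=d$. Move the points of $P_1$ slightly within the unit ball, so that any $d-1$ of them are linearly independent modulo $\mathbb Re$. The safety assertions of Lemma 3 persist, since they are finitely many strict inequalities. A hyperplane containing the axis now contains at most $d-2$ points of $P_1$, so the template is shielded. Proposition 3(a) gives a permutation that is terminal for every $m$.

In both cases, the $\eta$-instances inside the open unit ball form a nonempty open set. This proves (a).

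If $m\ge N$, then $n=d$, and Proposition 3(b) applies. With probability at least $1-\delta$, the final permutation preserves types and so satisfies (1). All earlier iterates cost at least as much, which proves (b). ∎

## 6. Conclusion

For generic clouds, owner-chain refinement improves the guarantee of SWAP from $\Omega_2$ to $\Omega_{\min\{m,d\}}$. For the quadratic cost, no block size guarantees $\Omega_{d+1}$. Under the assumptions of Theorem 5, the worst mean gap decreases as $1/m$ up to $m=d$ and then stays of order $1/d$.

These results concern the limit of a run and give no bound on its length. The bad instances form open sets, but these may be small, so they do not predict performance on the benchmarks of [1]. Failure from the default initialization is proved only for $m\ge N$. For shorter chains, our lower bounds use a warm start.

## Appendix A. Complete Proofs

### A.1 Simultaneous proposals

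*Proof of Theorem 1.* Choose a subspace $V\subseteq\mathbb R^d$ of dimension $k+1$ such that orthogonal projection onto $V$ keeps the edge vectors independent for every forest in $H$ with at most $k+1$ edges. There are finitely many such forests, so almost every $V$ works.

**Step 1: equal fractional ranks.** Let $\psi(t)=1/(1+e^{-t})$, so that $\psi(t)+\psi(-t)=1$. For a point $v$ of either cloud and $\varepsilon>0$, define
$$
R_\varepsilon(v;\theta)=1+\sum_{v'\ne v}\psi\big(\langle\theta,v-v'\rangle/\varepsilon\big),
$$
where the sum runs over the cloud of $v$. Then $R_\varepsilon(v;-\theta)=N+1-R_\varepsilon(v;\theta)$. Consequently,
$$
\theta\longmapsto\big(R_\varepsilon(x_{i_\ell};\theta)-R_\varepsilon(y_{j_\ell};\theta)\big)_{\ell=1}^k
$$
is a continuous odd map from the unit sphere of $V$ to $\mathbb R^k$. The Borsuk–Ulam theorem states that every continuous odd map $\mathbb S^k\to\mathbb R^k$ has a zero [10]. Let $\theta_\varepsilon$ be such a zero.

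Along a sequence $\varepsilon\to0$, we may assume that $\theta_\varepsilon\to\theta_*$ and that each summand converges to some $p_{vv'}\in[0,1]$. These limits satisfy $p_{vv'}+p_{v'v}=1$, and $p_{vv'}=1$ whenever $\langle\theta_*,v-v'\rangle>0$. With $R(v)=1+\sum_{v'\ne v}p_{vv'}$, we obtain
$$
R(x_{i_\ell})=R(y_{j_\ell}),\qquad \ell=1,\dots,k. \tag{5}
$$

**Step 2: equal integer ranks.** Partition each cloud into classes of equal projection on $\theta_*$. A class $U$ occupies an interval of ranks $I(U)=\{\alpha,\dots,\beta\}$.

Let $A\subseteq U$ have $s\ge1$ elements. Each unordered pair within $A$ contributes exactly one to $\sum_{v\in A}R(v)$. For each $v\in A$, the remaining terms of $R(v)$, including the initial $1$, sum to between $\alpha$ and $\beta-s+1$. Hence
$$
\alpha+\frac{s-1}2\le\frac1s\sum_{v\in A}R(v)\le\beta-\frac{s-1}2. \tag{6}
$$

Take a source class $U$ and a target class $U'$, with $I(U')=\{\alpha',\dots,\beta'\}$. Suppose that exactly $s\ge1$ marked pairs have their source in $U$ and their target in $U'$. By (5), these sources and these targets have the same mean value of $R$. Applying (6) to both gives
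$$
\min\{\beta,\beta'\}-\max\{\alpha,\alpha'\}\ge s-1.
$$
Thus $I(U)\cap I(U')$ contains at least $s$ integers.

These intersections are disjoint for different pairs $(U,U')$. We can therefore give the $k$ marked pairs distinct ranks, each in its own intersection. Fill the remaining positions of every class arbitrarily. This defines a ranking $\rho$ of each cloud that refines the order given by $\theta_*$ and satisfies $\rho(x_{i_\ell})=\rho(y_{j_\ell})$ for all $\ell$.

**Step 3: realizing the ranks.** Let $T$ be the subgraph of $H$ whose edge vectors are orthogonal to $\theta_*$. A forest in $T$ with $k+1$ edges would project to a basis of $V$ orthogonal to the unit vector $\theta_*\in V$, which is impossible.

A spanning forest of $T$ therefore has at most $k$ edges, and their vectors are independent. Choose $\xi\in\mathbb R^d$ such that
$$
\langle\xi,v-v'\rangle=\rho(v)-\rho(v')
$$
on every edge $vv'$ of this forest. Summing along paths shows that the identity holds on every edge of $T$.

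For small $t>0$, the direction of $\theta_*+t\xi$ now orders the endpoints of every edge of $H$ strictly, and in agreement with $\rho$. Each marked point is adjacent in $H$ to all other points of its cloud, so it has the rank prescribed by $\rho$. The same holds in a neighborhood of this direction. Removing the finitely many hyperplanes of nonregular directions leaves the required open set. ∎

### A.2 Failure from the default initialization

*Proof of Proposition 3(b).* Call a direction *clear* if the projections of distinct points of $P\cup\{a,b\}$ differ by more than $2\eta$. A uniform direction is clear with probability tending to one as $\eta\to0$. We ignore the null set of nonregular directions.

**An invariant set.** Let $\mathcal F$ be the group of permutations that preserve each type in $P_0$. Suppose that $\theta$ is clear and that $p\in P$ projects outside $J(\theta)$. Then equally many sources and targets precede the points of type $p$, so $\tau_\theta$ preserves that type. This applies to every $p\in P_0$, and hence $\tau_\theta\in\mathcal F$.

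If also $\sigma\in\mathcal F$, each cycle of $\sigma^{-1}\tau_\theta$ either consists of one axis type or contains no axis type. Both kinds of steps then keep the permutation in $\mathcal F$. Thus the default run starts in $\mathcal F$ and stays there as long as all directions drawn are clear.

**Progress within this set.** Call a clear direction *good* if no point of $P$ projects into $J(\theta)$. For good $\theta$, the matching $\tau_\theta$ preserves all types.

Good directions have probability at least some $p_0>0$ that is independent of small $\eta$. To see this, choose $\theta_0\perp b-a$ such that $a+\theta_0^\perp$ avoids $P_1$. Near $\theta_0$, no point of $P_1$ projects into $J(\theta)$. Choose a nearby direction that separates all points of $P\cup\{a,b\}$. A fixed neighborhood of it is good for all small $\eta$.

Suppose that $\sigma\in\mathcal F$ changes the type of an index $i$, and that a refinement step draws $i$ and a good direction. Since $m\ge N$, its block $B$ is a whole cycle of $\sigma^{-1}\tau_\theta$. Hence $\sigma(B)=\tau_\theta(B)$ has the same types as $B$, with multiplicity.

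The index $i$ is not of axis type, so $B$ contains no axis type and is harmless by (S1). By Lemma 1, $\sigma$ is not optimal on $B$, and the step lowers the cost.

**Conclusion.** Call a refinement step *successful* if it lowers the cost, starts outside $\mathcal F$, or starts at a type-preserving permutation. Given the past, each refinement step is successful with probability at least $p_0/N$.

Choose $L$, independently of $\eta$, so that the first $L$ refinement steps include at least $N!$ successes with probability at least $1-\delta/2$. Then take $\eta$ so small that the first $1+(r+1)L$ directions are all clear with probability at least $1-\delta/2$.

On both events, these steps stay in $\mathcal F$. The cost can decrease fewer than $N!$ times, so some successful step starts at a type-preserving permutation. By part (a), all later permutations preserve types. ∎

### A.3 The planar example

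*Proof of Theorem 3 for $d=2$.* Take
$$
X=\big((-2,0),(-1,2),(1,2),(4,-7)\big),\qquad
Y=\big((2,0),(-1,2),(1,2),(-4,-7)\big).
$$
The cost matrix is
$$
\begin{pmatrix}
16&5&13&53\\
13&0&4&90\\
5&4&0&106\\
53&106&90&64
\end{pmatrix}.
$$
The identity costs $80$, and any permutation moving index $4$ costs at least $106$. The five other permutations of $\{1,2,3\}$ have total costs $82,82,88,94$ and $78$. Thus the only improvement on the identity is the cycle $1\mapsto2\mapsto3\mapsto1$. It suffices to show that $1,2,3$ never share a cycle of $\tau_\theta$.

For $\theta$ proportional to $(1,t)$, the source and target projections are, up to a common factor,
$$
(-2,\ -1+2t,\ 1+2t,\ 4-7t),\qquad (2,\ -1+2t,\ 1+2t,\ -4-7t).
$$
Direct comparison gives the following table.

| Direction | Position in both orders | Set preserved by $\tau_\theta$ |
|---|---|---|
| $t<-1/2$ | index 2 is first | $\{2\}$ |
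| $-5/9<t<1/3$ | index 3 is third | $\{3\}$ |
| $-1/3<t<5/9$ | index 2 is second | $\{2\}$ |
| $t>1/2$ | index 3 is last | $\{3\}$ |
| $\theta=(0,1)$ | indices 2 and 3 are the last two | $\{2,3\}$ |

The rows cover all directions up to sign. In each row, the preserved set separates $1$ from at least one of $2$ and $3$.

Each assertion about positions follows from strict inequalities, so it persists under small changes of the direction and the points. By compactness of the circle, for all sufficiently close instances, at least one of these assertions holds in every direction. The strict cost comparisons also persist. On this open set of instances, the identity lies in every $\Lambda_m$ but not in $\Omega_3$. ∎
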